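\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\overline{\mathrm{gen}_y}}
\newcommand{\B}{\mathcal{B}}

\title{Class-wise Generalization Bounds:\\ a Proof by One Coin Toss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Laakom, Bu and Gabbouj bounds the generalization error of a single class by the conditional mutual information (CMI) of a loss difference. It also shows that this bound lies below those based on predictions and on weights. The original proof uses the Donsker--Varadhan formula and Hoeffding's lemma for the first claim, and data processing for the second. We obtain both claims, with the same hypotheses and constants, from one line of entropy comparisons. A coin toss turns the generalization gap into the bias of a single bit. After that, we need only that conditioning reduces entropy, together with a one-variable inequality that is itself a special case of the theorem. The same line gives a sharper bound, which never exceeds one and is attained for every class probability.
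\end{abstract}

\section{Introduction}

Information-theoretic bounds control overfitting by how much a trained model reveals about its training data \citep{xu,bu}. In the super-sample setting of \citet{steinke}, a fair sign picks one training point from each of $n$ pairs, and the relevant information is the information about these signs. \citet{laakom} carried this analysis over to individual classes. Their strongest result, Theorem~4, bounds the error of a class by the information in a class-restricted loss difference, and places that bound below the bounds of their Theorems~2 and~3. We call this whole chain the \emph{main theorem}.

The two halves of the main theorem are proved by different means. The comparison of the bounds is data processing. The link to the generalization error goes through a variational formula, an independent copy, an exponential moment estimate and an optimization. Shorter known arguments for this link go through a second divergence, either total variation \citep{rodriguez} or a quadratic one \citep{topsoe,yueksel}.

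\textbf{Can the step that compares the bounds also prove them?} It can. Guess the selection sign by tossing a $\pm1$ coin whose mean is the loss difference, and record whether the guess was right. The mean of this record is exactly the generalization gap of the pair. Once the guess is known, the record and the selection sign determine each other. Hence \textit{the generalization bound is one more step of forgetting}: we pass from weights to predictions, then to the loss difference, and finally to no observation at all.

The ingredients are classical. Randomized guessing from a loss appears in \citet{yeom}, random binarization is used for generalization bounds by \citet{dong}, and passing to the bit that records a correct guess is the idea behind Fano's inequality. What we offer is their combination into a shorter proof of the whole theorem. Appendix~\ref{related} discusses earlier work. The paper contains the following.
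\begin{itemize}
\item We prove the main theorem at full strength (Theorem~\ref{main}), with no variational formula, exponential moment, free parameter or second divergence. The complete proof is in Appendix~\ref{mainproof}.
\item By changing the range of the coin, we get a sharper bound (Theorem~\ref{sharp}). Section~\ref{example} shows that it is attained.
\item For completeness, we prove the KL bound of \citet{laakom} by the standard argument and point out the normalization it requires (Theorem~\ref{kl}).
\end{itemize}

\textbf{Notations:} Logarithms are natural and all maps are measurable. A \emph{sign} is a random variable with values in $\{-1,1\}$. A sign with mean $m$ has entropy
\[
h(m)=-\tfrac{1+m}{2}\log\tfrac{1+m}{2}-\tfrac{1-m}{2}\log\tfrac{1-m}{2},
\]
which is an even function of $m$. For a sign $A$ and any random variable $V$, we have $H(A)=h(\E A)$ and $H(A\mid V)=\E\,h(\E[A\mid V])$. Mutual information (MI) is $I(V;U)=D(P_{V,U}\|P_V\otimes P_U)$. If $U$ is a fair sign, the likelihood ratio in this definition is $2P(U=u\mid V=v)$, so
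\begin{equation}\label{mi}
I(V;U)=\log2-H(U\mid V).
\end{equation}

\section{Class-Generalization Error}\label{setting}

An algorithm $P_{W|S}$ maps a training set $S$ of $n$ i.i.d.\ copies of $Z=(X,Y)$ to weights $W$. The loss $\ell(w,z)$ is non-negative. We fix a class $y$ with $p=P(Y=y)>0$ and put $n^y=np$.

\subsection{MI-setting}

Write $S=(Z_1,\dots,Z_n)$ and suppose, in this subsection only, that $P_{W,Z_i}$ does not depend on $i$. Let $P_y=P_{W,Z_1|Y_1=y}$ and $Q_y=P_W\otimes P_{Z|Y=y}$. Then $\E_{Q_y}\ell$ is the expected population risk of the class, and
\[
\E_{P_y}\ell=\E\Big[\frac1{n^y}\sum_{i:\,Y_i=y}\ell(W,Z_i)\Big]
\]
is its expected training risk.

\begin{theorem}[KL bound; \citealp{laakom}, Theorem 1]\label{kl}
Suppose that $\sigma_y>0$ and that $\E_{Q_y}e^{\lambda(\ell-\E_{Q_y}\ell)}\le e^{\lambda^2\sigma_y^2/2}$ for all real $\lambda$. Then
\[
|\E_{Q_y}\ell-\E_{P_y}\ell|\le\sqrt{2\sigma_y^2D(P_y\|Q_y)}.
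\]
\end{theorem}

Appendix~\ref{klproof} gives the usual change-of-measure proof, for which we claim no novelty. Nothing below depends on this theorem.

\begin{remark}\label{normal}
The left side is the quantity bounded in the proof of \citet{laakom}. Their Definition~1 divides the training loss by the observed class size instead of $n^y$, and their Lemma~1 identifies the two versions. The two can differ, and with the observed size the bound can fail (Appendix~\ref{klproof}). The main theorem is stated with $n^y$ and is unaffected.
\end{remark}

\subsection{CMI-setting}

Let $Z_{[2n]}=(Z_i^-,Z_i^+)_{i\le n}$ consist of $2n$ i.i.d.\ samples. Let $U_1,\dots,U_n$ be fair signs, independent of each other and of $Z_{[2n]}$. The algorithm is trained on $S=(Z_i^{U_i})_{i\le n}$. We write $I_z$ for mutual information under the conditional law given $Z_{[2n]}=z$, and $a_i^\pm=\mathbf 1\{Y_i^\pm=y\}$.

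\begin{definition}[\citealp{laakom}, Definition 2]\label{def}
The class-generalization error is
\[
\gen=\frac1{n^y}\sum_{i=1}^n\E\big[a_i^{-U_i}\ell(W,Z_i^{-U_i})-a_i^{U_i}\ell(W,Z_i^{U_i})\big].
\]
\end{definition}

\paragraph{The three class-CMI bounds.} Let the loss $\ell(w,z)$ be a function of a prediction $f_w(x)$ and the label. This is no restriction, since one may take $f_w(x)=(w,x)$. Put
\[
F_i=\big(f_W(X_i^-),f_W(X_i^+)\big),\qquad
\Delta_i=a_i^-\ell(W,Z_i^-)-a_i^+\ell(W,Z_i^+).
\]
The variable $\Delta_i$ is called $\Delta_yL_i$ by \citet{laakom}. Their three bounds are
\begin{align*}
\B_\Delta&=\E\Big[\frac1{n^y}\sum_{i=1}^n\sqrt{2I_{Z_{[2n]}}(\Delta_i;U_i)}\Big],\\
\B_f&=\E\Big[\frac1{n^y}\sum_{i=1}^n\sqrt{2\max(a_i^-,a_i^+)\,I_{Z_{[2n]}}(F_i;U_i)}\Big],\\
\B_W&=\E\Big[\frac1{n^y}\sum_{i=1}^n\sqrt{2\max(a_i^-,a_i^+)\,I_{Z_{[2n]}}(W;U_i)}\Big].
\end{align*}

\begin{theorem}[main theorem; \citealp{laakom}, Theorems 2--4]\label{main}
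If $\ell\in[0,1]$, then
\[
|\gen|\le\B_\Delta\le\B_f\le\B_W.
\]
\end{theorem}

The proof, in Appendix~\ref{mainproof}, fixes the super-sample and draws a sign $\widehat U_i$ with conditional mean $\Delta_i$. The product $U_i\widehat U_i$ then has mean $g_i$, the gap of the $i$th pair, and
\[
H(U_i\mid W)\le H(U_i\mid F_i)\le H(U_i\mid\Delta_i)\le H(U_i\widehat U_i)\le\log2-g_i^2/2.
\]
The first three inequalities are the same fact, that conditioning reduces entropy. The last one bounds the entropy of a biased coin.

\begin{remark}
Inserting the pair of losses between $F_i$ and $\Delta_i$ also gives the class-e-CMI bound in the appendix of \citet{laakom}.
\end{remark}

\paragraph{A sharp bound.} Let $k_i=a_i^-+a_i^+$ count the members of pair $i$ that belong to class $y$. Then $\Delta_i$ lies in an interval of length $k_i$, and the coin can be fitted to that interval. Let $\rho:[0,\log2]\to[0,1]$ be the inverse of the strictly increasing map $m\mapsto\log2-h(m)$ on $[0,1]$.

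\begin{theorem}[sharp class-CMI]\label{sharp}
If $\ell\in[0,1]$, then
\[
|\gen|\le\B_*:=\E\Big[\frac1{n^y}\sum_{i=1}^n\frac{k_i}{2}\,\rho\big(I_{Z_{[2n]}}(\Delta_i;U_i)\big)\Big]\le\min(1,\B_\Delta).
\]
\end{theorem}

The proof is in Appendix~\ref{sharpproof}. The bound $\B_*$ uses the same information terms as $\B_\Delta$. A pair with exactly one member in the class contributes at most half as much to $\B_*$ as to $\B_\Delta$.

\section{Exact Evaluations}\label{example}

We evaluate the bounds for a learner that memorizes its inputs. Take two labels, the zero-one loss, any $p\in(0,1]$, and $X$ uniform on $[0,1]$ and independent of $Y$. The learner draws an independent sign $R$ with mean $m\in[0,1]$. If $R=1$, it predicts $y$ on the training inputs and the other label elsewhere. If $R=-1$, it does the opposite.

The $2n$ inputs are almost surely distinct, so
\[
\Delta_i=a_i^-\frac{1+RU_i}{2}-a_i^+\frac{1-RU_i}{2}=\frac{a_i^--a_i^+}{2}+\frac{k_i}{2}RU_i.
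\]
Given the super-sample, the gap of pair $i$ is $\E[U_i\Delta_i]=k_im/2$. If $k_i>0$, observing $\Delta_i$ is the same as observing $RU_i$, which carries information $\log2-h(m)$ about $U_i$. Since $\E k_i=2p$ and $P(k_i>0)=p(2-p)$, we obtain
\[
\gen=\B_*=m,\qquad \B_\Delta=(2-p)\sqrt{2(\log2-h(m))}.
\]
Thus Theorem~\ref{sharp} is attained for all $n$, $p$ and $m$. For $p=0.1$ and $m=1$, it gives $1$, whereas $\B_\Delta\approx2.24$.

For $p=1$, the inequality $|\gen|\le\B_\Delta$ reads $h(m)\le\log2-m^2/2$. This is the only numerical estimate in our proof of Theorem~\ref{main}. Every proof of the theorem therefore establishes it, explicitly or not.

\section{Other applications}

\subsection{Standard generalization error and sub-tasks}

Let $q$ be a distribution on the classes of positive probability. For $\ell\in[0,1]$, Theorem~\ref{sharp} and the triangle inequality give
\[
\Big|\sum_yq(y)\,\gen\Big|\le\sum_yq(y)\,\B_*(y),
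\]
where $\B_*(y)$ is the bound for class $y$. When $q=P_Y$, the left side is the absolute standard generalization error. When $q$ is the label distribution of a sub-task, it is the absolute sub-task error. This sharpens Corollary~2 and Theorems~5 and~6 of \citet{laakom}.

\subsection{Sensitive attributes}

The proofs use the class only through the indicators $a_i^\pm$, which are fixed by the super-sample. Theorems~\ref{main} and~\ref{sharp} therefore hold with $\{Y=y\}$ replaced by any property of a sample that has probability $p>0$, such as a given value of a sensitive attribute.

\section{Conclusion \& Future Work}

After one coin toss, the class-wise CMI bound and its comparison with the other two bounds follow from the same property of entropy. The argument also gives a bound that is exactly attained. We have not run experiments, and it remains to measure how much $\B_*$ gains over $\B_\Delta$ for trained networks.

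\appendix
\section{Appendix: Related work}\label{related}

\textbf{Proofs of CMI bounds:} The bounds based on predictions, loss pairs and loss differences were developed by \citet{haru}, \citet{hell} and \citet{wm23}, building on \citet{steinke}. Their common core is the inequality $(\E[U\Delta])^2\le2I(\Delta;U)$, for a fair sign $U$ and $|\Delta|\le1$. Any proof of it yields Theorem~\ref{main} once data processing is added. The table lists what each route needs \emph{besides} data processing, which for us is Lemma~\ref{ent}(a) below.

\begin{center}
\begin{tabular}{@{}p{0.38\linewidth}p{0.56\linewidth}@{}}
\toprule
Route & Further ingredients\\
\midrule
Exponential moments \citep{wm23,laakom} & Donsker--Varadhan formula, an independent copy, Hoeffding's lemma, optimization of a parameter\\[3pt]
Total variation \citep{rodriguez} & Dual form of total variation, Pinsker's inequality\\[3pt]
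Quadratic information \citep{topsoe,yueksel} & Cauchy--Schwarz to reach the $\chi^2$-information, then Lemma~\ref{ent}(b) at every posterior to return to MI\\[3pt]
This paper & One coin, and Lemma~\ref{ent}(b) for a single sign\\
\bottomrule
\end{tabular}
\end{center}

The third route is the shortest earlier one that we know. \citet{yueksel} uses it in the form $(\E[U\Delta])^2\le2\,\E[\Delta^2]\,I(\Delta;U)$, crediting \citet{topsoe} and a 2015 result of Lu and Li. It can be derived by setting $M=\E[U\mid\Delta]$ and showing that $(\E[U\Delta])^2\le\E[\Delta^2]\,\E[M^2]$ and $\E[M^2]\le2I(\Delta;U)$. Here $\E[M^2]$ is the $\chi^2$-information \citep{abbe}. Data processing is then a separate third step.

Our proof drops the intermediate quantity and the Cauchy--Schwarz step, and lets data processing do their work. The saving over this route is modest, since it is already short. It also covers unbounded $\Delta$, which our coin does not and which Theorem~\ref{main} does not require. The variational argument of \citet{wm24} avoids exponential moments too, but recovers the square-root bound only up to a constant.

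\textbf{Guessing and binarization:} \citet{yeom} turn a bounded loss into a randomized membership test whose advantage is proportional to the generalization gap. \citet{delgrosso} relate the success of membership tests both to the gap and to mutual information. Bounding a conditional entropy by the entropy of the error bit is the binary case of Fano's argument \citep[Section~2.10]{cover}.

\citet{hell} and \citet{dong} bound the standard generalization error through binary divergences between two risks, the latter by randomly binarizing the loss. Theorem~\ref{sharp} is a class-wise result in their spirit. We round the loss difference and multiply it by the selection sign. This leaves one bit with one parameter, so no divergence between two Bernoulli laws has to be estimated.

\section{Appendix: Proofs of the Theorems in Section~\ref{setting}}

We first record two textbook facts, with their proof.

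\begin{lemma}\label{ent}
Let $A$ be a sign.
\begin{itemize}
\item[(a)] If $V'$ is a function of $V$, then $H(A\mid V)\le H(A\mid V')$. In particular, $H(A\mid V)\le H(A)$.
\item[(b)] $H(A)\le\log2-(\E A)^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $h$ is continuous on $[-1,1]$, with $h(0)=\log2$, $h'(0)=0$ and $h''(m)=-1/(1-m^2)\le-1$ on $(-1,1)$. This gives (b) and shows that $h$ is concave. Since $\E[A\mid V']=\E[\,\E[A\mid V]\mid V']$, part (a) is Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{mainproof}

\textbf{Theorem~\ref{main}} (restated) If $\ell\in[0,1]$, then $|\gen|\le\B_\Delta\le\B_f\le\B_W$.

\begin{proof}
Condition on $Z_{[2n]}=z$, fix $i$ and drop it from the notation. Then $F$ is a function of $W$, and $\Delta\in[-1,1]$ is a function of $F$. The expression in brackets in Definition~\ref{def} equals $U\Delta$. Let $g$ be its conditional mean.

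Take $T$ uniform on $[-1,1]$ and independent of $(W,U)$. Put $\widehat U=1$ if $T\le\Delta$, and $\widehat U=-1$ otherwise. Then $\E[\widehat U\mid W,U]=\Delta$, so the sign $U\widehat U$ has mean $g$. By Lemma~\ref{ent},
\begin{equation}\label{line}
H(U\mid W)\le H(U\mid F)\le H(U\mid\Delta)=H(U\widehat U\mid\Delta,T)\le H(U\widehat U)\le\log2-\frac{g^2}{2}.
\end{equation}
The equality holds because $T$ is independent of $(U,\Delta)$ and, given $(\Delta,T)$, multiplying by the known sign $\widehat U$ only relabels the two values of $U$.

By \eqref{mi}, subtracting \eqref{line} from $\log2$ gives
\[
g^2/2\le I_z(\Delta;U)\le I_z(F;U)\le I_z(W;U).
\]
The last two terms may be multiplied by $\max(a^-,a^+)$, because $\Delta=0$ whenever this factor is $0$. Now double, take square roots, sum over $i$, divide by $n^y$ and average over $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}\label{sharpproof}

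\textbf{Theorem~\ref{sharp}} (restated) If $\ell\in[0,1]$, then $|\gen|\le\B_*\le\min(1,\B_\Delta)$.

\begin{proof}
Keep the notation above. If $k=0$, then $g=0$. Otherwise take $T$ uniform on $[-a^+,a^-]$, an interval of length $k$ that contains $\Delta$. Now $\E[\widehat U\mid W,U]=2(\Delta+a^+)/k-1$. Since $\E U=0$, the sign $U\widehat U$ has mean $2g/k$.

The middle of \eqref{line} gives $H(U\mid\Delta)\le h(2g/k)$, that is, $|g|\le\frac k2\,\rho(I_z(\Delta;U))$. Summing and averaging proves $|\gen|\le\B_*$. Lemma~\ref{ent}(b) gives $\rho(t)\le\sqrt{2t}$, and $k_i\le2$, so $\B_*\le\B_\Delta$. Finally, $\rho\le1$ and $\E\sum_ik_i/2=n^y$, so $\B_*\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{kl} and details of Remark~\ref{normal}}\label{klproof}

\textbf{Theorem~\ref{kl}} (restated) If $\ell$ is $\sigma_y$-sub-Gaussian under $Q_y$, then $|\E_{Q_y}\ell-\E_{P_y}\ell|\le\sqrt{2\sigma_y^2D(P_y\|Q_y)}$.

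\begin{proof}
We may assume that $D=D(P_y\|Q_y)$ is finite. Let $r=dP_y/dQ_y$ and $G=\ell-\E_{Q_y}\ell$. The variable $G$ is $P_y$-integrable, because it is bounded below and $G\le\log r+e^G/r$. Let $\delta=\E_{P_y}G$. By Jensen's inequality,
\[
e^{\lambda\delta-D}\le\E_{P_y}\big[e^{\lambda G}/r\big]\le\E_{Q_y}e^{\lambda G}\le e^{\lambda^2\sigma_y^2/2}.
\]
Taking $\lambda=\delta/\sigma_y^2$ gives $\delta^2\le2\sigma_y^2D$.
\end{proof}

\textbf{The observed class size cannot replace $n^y$.} Let $n=2$ and $p=1/2$, and let the inputs be fair signs independent of the labels. Let $N$ be the number of training samples in class $y$. The algorithm outputs a sign $W$ with
\[
\E[W\mid S]=\tfrac12(-1)^{N-1}\sum_{i:\,Y_i=y}X_i,
\]
and the loss is $(1-wx)/2$. The algorithm is symmetric in the two samples. Averaging over the other sample gives $\E[W\mid Z_i]=0$, so $W$ is independent of each $Z_i$ and $D(P_y\|Q_y)=0$.

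The population risk of the class is always $1/2$. If the training loss is divided by $N$, the expected gap is $1/4$ given $N=1$ and $-1/4$ given $N=2$. These events have probabilities $1/2$ and $1/4$. The overall gap is therefore $1/16$ if an empty class is assigned gap zero, $3/16$ if it is assigned training risk zero, and $1/12$ if the gap is averaged over $N\ge1$. In each case the gap is positive while the KL bound is zero.

\end{document}
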